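# Onesided: sharp memory–accuracy exponents for the non-negative Tucker decomposition

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how the memory needed for a non-negative *Tucker* decomposition depends on the accuracy, when the tensor $\mathcal X$ is read one subtensor at a time along one mode. Let $r\ge3$ be the size of the core along that mode. A squared error of at most $(1+\varepsilon)\mathrm{OPT}+\eta\|\mathcal X\|_F^2$ can be reached after one pass by keeping $\eta^{-(r-2)/(r+2)}$ subtensors, up to factors polynomial in $r$, $1/\varepsilon$ and logarithms. The subtensors are sampled according to a one-sided version of the ridge leverage scores, whose worst-case sum we determine up to absolute constants. The exponent is optimal: for every algorithm, the number of passes times the number of bits of memory is at least $\eta^{-(r-2)/(r+2)}/\mathrm{poly}(r)$, even on exactly decomposable tensors. If the factor $1+\varepsilon$ is not allowed, the optimal exponent jumps to $2$, for every $r\ge2$. The lower bounds need sufficiently large dimensions and a second mode with core size at least $r$, and they include non-negative matrix factorization. The results concern memory: the final minimization is not claimed to run in polynomial time.

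## 1 Introduction

A tensor that does not fit in memory has to be decomposed piece by piece. The *Singleshot* method of Traoré, Bérar and Rakotomamonjy [1] does so by reading one subtensor at a time. It has a variant that uses only a subset of the subtensors, and another that reads each of them once. Its main advantage over sketching is that it accepts constraints such as non-negativity, and the projection step that enforces them needs no additional storage.

The analysis in [1] concerns the unconstrained updates. For the subsampled variant, it requires more than 70% of the subtensors at each iteration, together with assumptions on the trajectory. This leaves two questions about the constrained problem itself. How many subtensors are needed to come within a given distance of the global minimum? Could another summary, or more passes, do better than a subset of subtensors?

We answer both questions as far as the dependence on the accuracy is concerned. The answer is a power law whose exponent is $1/5$ for $r=3$, equals $1/3$ for $r=4$, and tends to $1$ as $r$ grows.

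### 1.1 Related work and main limitations

Without constraints, the problem is well understood. There are one-pass *Tucker* sketches [2, 3]. For matrices, Frequent Directions [4], ridge leverage score sampling [5] and subspace coresets [6] give relative error with a summary whose size does not depend on how small the optimal error is. The last three preserve distances to subspaces. They do not preserve distances to cones, which is what non-negative coefficients require.

With non-negativity, online dictionary learning [7] converges to stationary points, and the compressed factorizations of [8] store sketches that grow with the number of columns. Sampling proportionally to the squared norm gives an additive error $\eta\|\mathcal X\|_F^2$ from about $\eta^{-2}$ samples [9]. A standard Bernstein bound reduces this to about $\eta^{-1}$ when a multiplicative error is also allowed.

On the negative side, exact non-negative factorization is NP-hard [10]. Arora, Ge, Kannan and Moitra [11] built a planar gadget with many isolated nested triangles. Moitra [12] used it to show that the non-negative rank is not certified by small submatrices. These results do not give the size of an approximate summary. Li, Wang and Woodruff [13] and Li, Lin and Woodruff [14] found the memory needed to answer queries $u\mapsto\sum_i|u\cdot x_i|^p$. For odd $p$ it is about $\varepsilon^{-2}$ in logarithmic dimension and $\varepsilon^{-2(d-1)/(d+2p)}$ in fixed dimension $d$. These are the closest results of the same form. They bound data structures that must answer every query, whereas a decomposition algorithm returns a single solution and may make many passes.

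### 1.2 Main contributions

Write $\gamma=(r-2)/(r+2)$.

- We prove that, in dimension $r\ge3$, the one-sided ridge leverage scores have worst-case sum $\Theta(\eta^{-\gamma})$, with absolute constants (Theorem 1).
- We deduce that about $\eta^{-\gamma}$ weighted subtensors preserve the non-negative *Tucker* objective, up to a factor $1\pm\varepsilon$ and an additive term $\eta\|\mathcal X\|_F^2$. Their number depends neither on the order of the tensor nor on the size of a subtensor, and they can be selected in one pass (Theorems 2 and 3).
- We prove that no summary and no number of passes improves the exponent $\gamma$ in the product of passes and memory. This holds when the dimensions are large enough and a second mode has core size at least $r$ (Theorem 4).
- Under conditions of the same kind, we prove that a purely additive guarantee has optimal exponent $2$, already for $r=2$ (Theorem 5).

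## 2 Notations & Definitions

Let $\mathcal X\in\mathbb R_+^{I_1\times\cdots\times I_N}$ with $N\ge2$. The splitting mode is the last one. We put $n=I_N$ and $d=\prod_{m<N}I_m$. The subtensors along mode $N$, written as vectors $x_1,\dots,x_n\in\mathbb R_+^d$, are called *slices*. They are the columns of a matrix $X$. Giving a slice the weight $w\ge0$ means multiplying it by $\sqrt w$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, $t_+=\max(t,0)$, and $\mathbf 1$ for the all-ones vector. Inequalities between arrays are entrywise. For a matrix $W$, $\operatorname{cone}W=\{Wh:h\ge0\}$. The letters $c$ and $C$ denote positive absolute constants. Throughout, $\varepsilon,\eta\in(0,1/2]$.

A *$K$-pass algorithm with $S$ bits* reads the slices in order $K$ times, and keeps at most $S\ge1$ bits between two consecutive slices. It knows the dimensions, and it may use unlimited computation and free random bits. It must succeed with probability at least $2/3$.

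## 3 Decomposition from few subtensors: *Onesided*

### 3.1 Non-negative *Tucker* decomposition and problem statement

The problem is to minimize $\|\mathcal X-\mathcal G\times_1A^{(1)}\cdots\times_NA^{(N)}\|_F^2$ over $\mathcal G\in\mathbb R_+^{J_1\times\cdots\times J_N}$ and $A^{(m)}\in\mathbb R_+^{I_m\times J_m}$. Put $r=J_N$.

The $r$ slices of $\mathcal G\times_1A^{(1)}\cdots\times_{N-1}A^{(N-1)}$ are the columns of a matrix $W\in\mathbb R_+^{d\times r}$, called the *dictionary*. Let $\mathcal W$ be the set of these dictionaries. Given $W$, the best $i$-th row of $A^{(N)}$ depends only on $x_i$. The problem is therefore

$$\mathrm{OPT}=\inf_{W\in\mathcal W}F(W),\qquad F(W)=\sum_{i=1}^nf_i(W),\qquad f_i(W)=\operatorname{dist}^2(x_i,\operatorname{cone}W).$$

An *$(\alpha,\eta)$-solution* is a dictionary $W\in\mathcal W$ with

$$F(W)\le\alpha\,\mathrm{OPT}+\eta\|X\|_F^2 .$$

Once $W$ is known, one more pass writes out the rows of $A^{(N)}$ without storing them. We also put $F_\eta=F+\eta\|X\|_F^2$.

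### 3.2 *Onesided*

For $y_1,\dots,y_n\in\mathbb R^r$, define the *one-sided ridge leverage scores*

$$s_i=\max_{u\ne0}\frac{(u\cdot y_i)_+^2}{\eta|u|^2+\sum_j(u\cdot y_j)_+^2}.\tag{1}$$

Without the positive parts, these are the usual ridge leverage scores, whose sum is at most $r$. For $y_i\ne0$, the number $1/s_i$ is the minimum of the denominator subject to $u\cdot y_i=1$. This is a convex program in $r$ variables.

---
**Algorithm 1** *Onesided*

**Inputs**: slices $x_1,\dots,x_n$, parameters $r,\varepsilon,\eta$. Steps 1–3 use the normalization $\|X\|_F=1$. If $d<r$, pad the slices with zeros.

**Output**: a weighted subset of the slices.

1. Let $U\in\mathbb R^{d\times r}$ hold the top left singular vectors of $X$. Put $y_i=U^\top x_i$, $e_i=x_i-Uy_i$ and $E=\sum_i|e_i|^2$.
2. Compute the scores (1). Put $\sigma_i=8s_i+2|e_i|^2/E+|x_i|^2+1/n$, with $0/0=0$.
3. Put $\lambda=Cr^2\varepsilon^{-4}\log\frac{nr}{\varepsilon\eta}$. Let $p_i$ be $\min(1,\lambda\sigma_i)$, rounded up to a power of two.
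4. Independently for each $i$, keep $x_i$ with probability $p_i$ and give it the weight $1/p_i$.

---

This is sensitivity sampling [15], with a reduction to the leading subspace as in [16]. The new ingredient is the bound on $\sum_is_i$.

### 3.3 *Onesidedonline*

The one-pass variant uses the merge-and-reduce scheme [17]. Each new slice is a summary of level $0$. Two summaries of the same level are merged and compressed into one summary of the next level. The compression is Algorithm 1 with precision $\varepsilon/(C\log(2n))$, where $n$ remains the length of the whole stream.

Let $\tilde F_\eta$ be the function $F_\eta$ of the union of the final summaries. The algorithm returns a dictionary that minimizes $\tilde F_\eta$ over $\mathcal W$ within a factor $1+\varepsilon/8$.

### 3.4 Discussions

The summary does not depend on $\mathcal W$. Further constraints on the core or on $A^{(1)},\dots,A^{(N-1)}$ can thus be chosen after the pass.

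Building the summary needs only singular value decompositions and convex programs. The final minimization is NP-hard in general [10]. A local method such as *Singleshot* can be run on the summary instead. It then has no global guarantee, but the objective that it sees is uniformly close to the true one.

Any storage that is read again counts as memory. An algorithm that keeps all the rows of $A^{(N)}$, as *Singleshot* does, uses $nr$ words and does not contradict the lower bounds below.

## 4 Theoretical result

Put $\Phi_r(\eta)=\eta^{-\gamma}$ for $r\ge3$, and $\Phi_r(\eta)=\log(2/\eta)$ for $r\le2$. The proofs are in the supplementary material.

### 4.1 Guarantees of *Onesided*

**Theorem 1** (Sum of the scores). *If $y_1,\dots,y_n\in\mathbb R^r$ and $\sum_i|y_i|^2\le1$, then $\sum_is_i\le C\,\Phi_r(\eta)$. For every $r\ge3$ and every $\eta$, some such family has $\sum_is_i\ge\eta^{-\gamma}/64$.*

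**Theorem 2** (Few subtensors suffice). *For every non-negative tensor, with probability at least $1-1/(10n)$, Algorithm 1 keeps at most*

$$C\,\Phi_r(\eta)\,r^2\varepsilon^{-4}\log\tfrac{nr}{\varepsilon\eta}$$

*slices. Their matrix $\tilde X$ and their cost $\tilde F$ satisfy $\big|\|\tilde X\|_F^2-\|X\|_F^2\big|\le\varepsilon\|X\|_F^2$ and*

$$|\tilde F(W)-F(W)|\le\varepsilon\big(F(W)+\eta\|X\|_F^2\big)\quad\text{for all }W\in\mathbb R_+^{d\times r}.\tag{2}$$

**Theorem 3** (One pass). *For every non-negative tensor, Onesidedonline stores at most $C\,\Phi_r(\eta)\,r^2\varepsilon^{-4}\log^6\frac{nr}{\varepsilon\eta}$ slices. Their weights are powers of two with exponents at most $C\log^2(2n)$. With probability at least $9/10$, it returns a $(1+\varepsilon,\varepsilon\eta)$-solution.*

Suppose that the noise level $\mathrm{OPT}/\|X\|_F^2$ is known to be at least $\delta\in(0,1/2]$. The choice $\eta=\delta$ then gives the relative error $1+2\varepsilon$ with about $\Phi_r(\delta)$ slices.

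### 4.2 Optimality of the exponent

**Theorem 4.** *Let $r\ge3$, $J_1\ge r$, $I_1\ge2r+1$ and $n\ge1/\eta$.*

*(a) Suppose that a $K$-pass algorithm with $S$ bits returns $W\in\mathcal W$ with $F(W)\le\eta\|X\|_F^2$ whenever $\mathrm{OPT}=0$. Then*

$$KS\ge r^{-C}\eta^{-\gamma}.$$

*This holds even for integer entries of $C\log(r/\eta)$ bits. In particular, it holds for $(\alpha,\eta)$-solutions with any finite $\alpha$.*

*(b) For some tensor, every weighted subset of the slices that satisfies (2) with $\varepsilon=1/2$ has at least $r^{-C}\eta^{-\gamma}$ elements.*

*(c) The bound in (a) also holds for an algorithm that returns an $(\alpha,0)$-solution whenever $\mathrm{OPT}\ge\delta\|X\|_F^2$, where $\alpha\ge1$ and $\eta=\alpha\delta$.*

Part (c) says that relative error becomes more expensive as the data become cleaner. This cost is due entirely to the constraint on $A^{(N)}$. Without that constraint, the objective depends only on $XX^\top$, which takes at most $Cr^2$ words on our hard instances.

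### 4.3 Purely additive error

**Theorem 5.** *Let $r\ge2$.*

*(a) For every non-negative tensor, a $(1,\eta)$-solution can be found in one pass by storing $Cdr\,\eta^{-2}\log(r/\eta)$ slices.*

*(b) Let $J_1\ge r$, $I_1\ge r+1+4\log_2(1/\eta)$ and $n\ge\eta^{-4}$. Every $K$-pass algorithm with $S$ bits that returns a $(1,\eta)$-solution satisfies*

$$KS\ge\frac{\eta^{-2}}{(r\log(2/\eta))^{C}},$$

*even for integer entries of $C\log(r/\eta)$ bits.*

Part (a) is standard (compare [9]). It is included to show that (b) is sharp.

**Remark 1.** These bounds can be read as optimal rates of convergence to the global minimum, in terms of the budget $B=KS$. Fix $r\ge3$. Suppose that the slices have polylogarithmic size, and that $n$ and the integer entries are polynomial in $1/\eta$. Up to logarithms, the best possible value of $(F-\mathrm{OPT})/\|X\|_F^2$ is $B^{-(r+2)/(r-2)}$ on exactly decomposable tensors and $B^{-1/2}$ on arbitrary tensors. One pass attains both rates.

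## 5 Conclusion

Non-negativity along the splitting mode has a memory cost that is polynomial in the inverse accuracy. Under the size conditions of Theorems 4 and 5, the exponent is $(r-2)/(r+2)$ for $r\ge3$ when a multiplicative error is tolerated, and $2$ for $r\ge2$ when it is not. In both cases a random subset of subtensors attains it. We have not optimized the polynomial factors in $r$ and $1/\varepsilon$, and the sharp joint dependence on $\varepsilon$ and $\eta$ remains open.

---

# Supplementary material

One elementary fact is used throughout. Suppose that the columns of $W$ have norm $1$ or $0$, and that $W^\top W\ge0$ entrywise. If $h\ge0$ vanishes on the zero columns, then $|h|\le|Wh|$. Hence the projection of $x$ on $\operatorname{cone}W$ can be written as

$$Wh\quad\text{with } h\ge0,\ |h|\le|x|.\tag{3}$$

## A Properties of the scores and of the sample

### A.1 Proof of Theorem 1

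The case $r=1$ embeds in the case $r=2$, so let $r\ge2$. Discard the zero vectors. Put $v_i=y_i/|y_i|$ and $D(u)=\eta+\sum_j(u\cdot y_j)_+^2$. Let $u_i$ be a unit maximizer in (1), and put $t_i=u_i\cdot v_i\in(0,1]$. Then

$$s_i=|y_i|^2t_i^2/D(u_i).$$

For $a\in\{\eta,2\eta,4\eta,\dots\}$, let $I_a=\{i:a\le D(u_i)<2a\}$. To each index we attach the set

$$R_i=\{\alpha u_i+\beta v_i+z:\ \alpha,\beta\in[1,2],\ |z|\le\sqrt{t_i}/2\}.$$

Adding a point to its normal is the device of Dudley [18] and of Bronshtein and Ivanov [19]. The next property shows that the sets $R_i$ overlap little when they are weighted by the scores.

**Property 1** (Bounded overlap). *For every $a$ and every $x\in\mathbb R^r$, we have $\sum_{i\in I_a:\,x\in R_i}s_i\le100$.*

*Proof.* Write $i\to j$ if $u_i\cdot v_j\ge t_j/5$. In particular $i\to i$. For $i\in I_a$,

$$\sum_{j\in I_a:\,i\to j}s_j\le\frac1a\sum_{j:\,i\to j}|y_j|^2t_j^2\le\frac{25D(u_i)}a\le50.\tag{4}$$

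Suppose that $R_i$ and $R_j$ meet. There are then $\alpha,\beta,\alpha',\beta'\in[1,2]$ such that $p=\alpha u_i-\alpha'u_j$ and $q=\beta v_i-\beta'v_j$ satisfy

$$4\,p\cdot q\le|p+q|^2\le(t_i+t_j)/2 .$$

Expanding the product gives

$$p\cdot q\ge t_i+t_j-4(u_i\cdot v_j)_+-4(u_j\cdot v_i)_+.$$

Thus $(u_i\cdot v_j)_++(u_j\cdot v_i)_+\ge\frac7{32}(t_i+t_j)$, so $i\to j$ or $j\to i$.

Let $\Sigma$ be the sum in the statement. Every pair of its indices is joined in at least one direction, so (4) gives $\Sigma^2\le2\cdot50\,\Sigma$. $\square$

**Upper bound.** Let $\kappa_r$ be the volume of the unit ball of $\mathbb R^r$, so that $\kappa_{r-2}\ge\kappa_r/\pi$.

If $t_i\le1/2$, then $R_i$ contains the orthogonal product of a parallelogram of area at least $\sqrt3/2$ and an $(r-2)$-ball of radius $\sqrt{t_i}/2$. If $t_i>1/2$, we use only that $R_i$ contains an $r$-ball of that radius. In both cases

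$$\operatorname{vol}R_i\ge\tfrac18\kappa_r(\sqrt{t_i}/2)^{r-2}.$$

All the sets $R_i$ lie in the ball of radius $5$. Integrating Property 1 gives the first inequality below. The second follows from $\sum_i|y_i|^2\le1$.

$$\sum_{i\in I_a}s_it_i^{(r-2)/2}\le2\cdot10^{r+2},\qquad\sum_{i\in I_a}s_it_i^{-2}\le\frac1a .$$

Since $(1-\gamma)(r-2)/2=2\gamma$, Hölder's inequality yields

$$\sum_{i\in I_a}s_i\le(2\cdot10^{r+2})^{4/(r+2)}a^{-\gamma}\le2\cdot10^4\,a^{-\gamma}.$$

For $r\ge3$ we have $\gamma\ge1/5$, and the sum over $a$ is at most $C\eta^{-\gamma}$. For $r=2$, at most $C\log(2/\eta)$ of the sets $I_a$ are non-empty.

**Lower bound.** If $\eta>1/32$, a single unit vector suffices. Otherwise define $h\le1$ by $h^{r+2}=32\eta$, and put $M=\lceil h^{-(r-2)}\rceil$. By a volume argument, the unit ball of $\mathbb R^{r-2}$ contains $M$ points at mutual distance at least $h$. Lift them to points $\theta_i$ of a unit hemisphere in $\mathbb R^{r-1}$. This does not decrease their distances.

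Take $y_i=(1,\theta_i)/\sqrt{2M}$ and $u=(-1+h^2/2,\theta_i)$. Then $u\cdot y_j\le0$ for $j\ne i$. Moreover $|u|^2\le2$ and $(u\cdot y_i)_+^2=h^4/(8M)\ge2\eta$. So $s_i\ge1/2$ for every $i$, and $\sum_is_i\ge\eta^{-\gamma}/64$. $\square$

### A.2 Proof of Theorems 2 and 3

Normalize $\|X\|_F=1$. By the Eckart–Young theorem, $E\le F(W)$ for every $W$ with $r$ columns. The next property holds because a convex cone lies inside each of its supporting half-spaces.

**Property 2** (The scores dominate the losses). *For all $i$ and $W$, we have $f_i(W)\le\sigma_iF_\eta(W)$.*

*Proof.* Put $\Delta_j=\operatorname{dist}(Uy_j,\operatorname{cone}W)$. There is a vector $u$ in the polar cone with $|u|\le1$ and $\Delta_i=(u\cdot Uy_i)_+$. It satisfies $(u\cdot Uy_j)_+\le\Delta_j$ for all $j$. Applying (1) to $U^\top u$ gives

$$\Delta_i^2\le s_i\Big(\eta+\sum_j\Delta_j^2\Big)\le s_i\big(\eta+2F(W)+2E\big)\le4s_iF_\eta(W).$$

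We conclude with $f_i(W)\le2\Delta_i^2+2|e_i|^2$ and $E\le F(W)$. $\square$

The next property makes the union bound independent of $d$. It uses the perceptron covering argument of [20]. Put $g_i=|e_i|^2+\eta|x_i|^2$, so that $\sum_ig_i\le F_\eta(W)$ for every $W$.

**Property 3** (Few types of dictionaries). *The set $\mathbb R_+^{d\times r}$ splits into $T$ classes, with $\log T\le Cr^2\varepsilon^{-2}\log\frac{nr}{\varepsilon\eta}$, such that any $W,W^\circ$ in the same class satisfy*

$$|f_i(W)-f_i(W^\circ)|\le16\varepsilon\big(f_i(W^\circ)+g_i\big)\quad\text{for all }i.$$

*Proof.* Scale the non-zero columns of $W$ to norm $1$. Choose $Q\in\mathbb R^{d\times r}$ whose non-zero columns are orthonormal and orthogonal to $U$, and such that the range of $R=[U,Q]$ contains that of $W$. Put $W'=R^\top W$, which has the same Gram matrix as $W$. Then

$$f_i(W)=D_i^2+|e_i|^2-|Q^\top e_i|^2,\qquad D_i=\operatorname{dist}\big((y_i,Q^\top e_i),\operatorname{cone}W'\big).$$

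Put $\zeta=\varepsilon/\sqrt r$. For a column $q$ of $Q$, start from $\tilde q=0$. While some $i$ has $|(q-\tilde q)\cdot e_i|>\zeta|e_i|$, add $\pm\zeta e_i/|e_i|$ to $\tilde q$, with the sign of that inner product. Each step decreases $|q-\tilde q|^2$ by more than $\zeta^2$. The final $\tilde q$ therefore takes at most $(2n+1)^{r/\varepsilon^2}$ values.

The class of $W$ is given by its $r$ vectors $\tilde q$ and by the entries of $W'$ rounded down to multiples of $\varepsilon\sqrt\eta/(2r)$. This gives the bound on $T$.

Within one class, $Q^\top e_i$ varies by at most $2\varepsilon|e_i|$, and $W'$ varies by at most $\varepsilon\sqrt\eta$ in Frobenius norm. By (3), $|D_i-D_i^\circ|\le3\varepsilon\sqrt{g_i}$. Hence

$$|D_i^2-(D_i^\circ)^2|\le3\varepsilon(D_i^\circ)^2+12\varepsilon g_i.$$

Finally, $|Q^\top e_i|^2$ varies by at most $4\varepsilon g_i$, and $(D_i^\circ)^2\le f_i(W^\circ)$. $\square$

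*Proof of Theorem 2.* Let $0\le b_i\le\sigma_iB$ and $\sum_ib_i\le B$. In the weighted sample of $\sum_ib_i$, each random term is at most $B/\lambda$, and the variance is at most $B^2/\lambda$. By Bernstein's inequality, the deviation exceeds $\varepsilon B$ with probability at most $2e^{-\varepsilon^2\lambda/3}$.

Apply this bound to:

- $b_i=|x_i|^2$, with $B=1$;
- $b_i=g_i$, with $B=E+\eta$;
- $b_i=f_i(W^\circ)$, with $B=F_\eta(W^\circ)$, for one $W^\circ$ in each class (Property 2).

By the choice of $\lambda$, all these estimates hold with probability at least $1-1/(20n)$. Summing Property 3 over all the slices and over the sample gives $|\tilde F(W)-F(W)|\le C\varepsilon F_\eta(W^\circ)$. Property 3 with the two roles exchanged gives $F_\eta(W^\circ)\le CF_\eta(W)$. Running the argument with $\varepsilon/C$ proves (2).

By Theorem 1, $\sum_ip_i\le C\lambda\Phi_r(\eta)$. A Chernoff bound gives the size of the sample. $\square$

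*Proof of Theorem 3.* The function $F_\eta$ is additive over unions of weighted slices. A successful compression with precision $\varepsilon'$ changes it by a factor in $[1-2\varepsilon',1+2\varepsilon']$, for all $W$ at once. There are fewer than $n$ compressions, so they all succeed with probability at least $9/10$. The algorithm stops if a sample is too large.

There are at most $1+\log_2n$ levels, and $p_i\ge1/n$ in each compression. This gives the storage bound, the bound on the weights, and $\tilde F_\eta\in(1\pm\varepsilon/4)F_\eta$. The output therefore satisfies $F_\eta(W)\le(1+\varepsilon)(\mathrm{OPT}+\eta\|X\|_F^2)$. $\square$

## B Optimality of the exponent $\gamma$

### B.1 Two reductions

It suffices to prove the lower bounds for matrices, with $\mathcal W=\mathbb R_+^{d\times r}$. Indeed, place the matrix in $\mathcal X_{:,1,\dots,1,:}$ and fill the rest of the tensor with zeros. Since $J_1\ge r$, every non-negative dictionary for the matrix gives a *Tucker* dictionary of the same cost. Conversely, restricting a *Tucker* dictionary to the occupied coordinates does not increase its cost.

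The second reduction is the usual one from set disjointness. Deciding with error at most $1/3$ whether two subsets of an $M$-element set meet requires $cM$ bits of communication, even with shared randomness [21].

**Property 4** (From decoding to memory). *Let $|\Gamma|=M$. Consider inputs made of public slices, then slices determined by a set $\Gamma_A\subset\Gamma$, then slices determined by a set $\Gamma_B\subset\Gamma$. Suppose that whenever $\Gamma_A\cap\Gamma_B\neq\emptyset$, a fixed rule maps every valid output to an element of this intersection. Then $KS\ge cM$.*

*Proof.* Two players, who hold $\Gamma_A$ and $\Gamma_B$, simulate the algorithm by exchanging its memory fewer than $2K$ times. The second player applies the rule. They check the resulting element with $\lceil\log_2M\rceil+2$ more bits, and answer "disjoint" if the rule or the check fails. $\square$

### B.2 A family of exact decompositions

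In the rest of Section B, $O(t)$ denotes a quantity bounded by $r^Ct$, with $C$ independent of the small parameters. The notation $s\ll t$ means $s\le r^{-C}t$ for a large enough $C$. We fix negative integer powers of $r$ with $\rho\ll\tau\ll1$, and we let $\xi\le\rho$.

Index the coordinates of $\mathbb R^r$ by $0$, $*$ and $j=1,\dots,r-2$, with basis vectors $\mathbf e_0,\mathbf e_*,\mathbf e_j$. Define the linear forms

$$\ell_0=x_*+\sum_jx_j,\qquad\ell_*=x_0+\sum_jx_j,\qquad\ell_j=\ell_*+(r-1)\ell_0-rx_j .$$

Their matrix $\Omega$ has zero diagonal, and its other entries lie in $[1,r]$. Solving for $x$ shows that $\Omega^{-1}=O(1)$. Put

$$B=\mathrm{Id}+\tau\mathbf 1\mathbf 1^\top,\qquad L=\begin{bmatrix}\Omega\\B\end{bmatrix}\in\mathbb R_+^{2r\times r}.$$

The slices will be the vectors $Lx$, for *points* $x$ with $|x|_\infty\le2$. The columns of $B$, called *anchors*, are always among the points. A dictionary $W\ge0$ is said to *$\xi$-fit* if every slice is within distance $\xi$ of $\operatorname{cone}W$.

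The next property is a local and robust form of the nested simplex formulation of [10].

**Property 5** (Localization). *If $W$ $\xi$-fits, there is a matrix $V=\mathrm{Id}+O(\tau)$, determined by $W$ and the anchors, such that $LV\ge-O(\xi)$ and $V^{-1}x\ge-O(\xi)$ for every point $x$.*

*Proof.* Replace the zero columns of $W$ by non-negative unit vectors, and normalize the others. By (3), $LB=WH+O(\xi)$ with $0\le H=O(1)$. The lower block reads $W_2H=\mathrm{Id}+O(\tau)$. So $H$ is invertible and $H^{-1}=(W_2H)^{-1}W_2=O(1)$.

Put $V=BH^{-1}$. Then $LV=W+O(\xi)$, and both $V$ and $V^{-1}$ are $O(1)$. For a point $x$, we have $Lx=Wh+O(\xi)=LVh+O(\xi)$ with $0\le h=O(1)$. The lower block gives $V^{-1}x=h+O(\xi)$.

Moreover, $V=W_2+O(\tau)$ and $V^{-1}=H+O(\tau)$ are both at least $-O(\tau)$. The column sums of $V$ therefore lie between $1/O(1)$ and $O(1)$. Rescale the columns so that they sum to $1$. This preserves the inequalities obtained so far, and the columns of $V^{-1}$ then also sum to $1$.

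The identity $1=\sum_jV_{ij}(V^{-1})_{ji}$ now shows that every row of $V$ has an entry of at least $1-O(\tau)$. In a column that contains such an entry, all the other entries are $O(\tau)$. A permutation of the columns gives $V=\mathrm{Id}+O(\tau)$. $\square$

We now add the *pivots* $p_*=2\mathbf e_0+\mathbf e_*$ and $p_j=\mathbf e_0+\mathbf e_j$. Let $\mathcal A$ be a finite set of affine functions $a(u)=a_0+\sum_ja_ju_j$ on $\mathbb R^{r-2}$, with $|a_0|\le\tau$ and $|a_j|\le1/(2r)$. For each $a\in\mathcal A$, add the point

$$x_a=(\mathbf 1-\mathbf e_0)-a_0\frac{p_*}2-\sum_ja_j\Big(p_j-\frac{p_*}2\Big).$$

Its coordinate $0$ equals $-a_0$, and its other coordinates lie in $[2/3,4/3]$. Hence $Lx_a\ge0$. Finally, put

$$\psi(t)=\frac{2t^2}{1+t},\qquad\Psi(u)=\sum_j\psi(u_j).$$

Note that $3\le\psi''\le6$ on $[-1/10,1/10]$.

The next property shows that one facet of the cone has $r-2$ free parameters, subject to a single non-convex condition. It extends the idea of the planar gadget of [11] to the largest possible number of parameters.

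**Property 6** (The moving facet).

*(i) If some $u$ with $|u|_\infty\le\rho$ satisfies $a(u)\le\Psi(u)$ for all $a\in\mathcal A$, then some dictionary has cost $0$.*

*(ii) If $W$ $\xi$-fits, then $W$ determines a vector $u=O(\tau)$, independently of $\mathcal A$, such that $a(u)\le\Psi(u)+O(\xi)$ for all $a\in\mathcal A$.*

*Proof.* Parametrize the linear forms $\varphi$ with $\varphi(p_*)=2$ by $\varphi(\mathbf e_0)=1+t$ and $\varphi(p_j)=1+u_j$. Then $\varphi(\mathbf e_*)=-2t$ and $\varphi(\mathbf e_j)=u_j-t$, so

$$\varphi(x_a)=\sum_ju_j-rt-a(u).\tag{5}$$

Put $c_j=(1-u_j)/r$, $c_*=1+t-\sum_jc_j$ and $c_0=2t+(r-1)\sum_jc_j$. These numbers are positive when $u,t=O(\tau)$. Evaluating on the basis shows that

$$\varphi=c_*\ell_*+\sum_jc_j\ell_j-c_0\ell_0 .\tag{6}$$

Since $s(1-s)/(1+s)=s-\psi(s)$, we also have

$$c_*+\sum_j\frac{c_j}{1+u_j}=1+\frac1r\Big(\Psi(u)-\sum_ju_j+rt\Big).\tag{7}$$

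*(ii)* Take $V$ from Property 5. Let $\varphi$ be row $0$ of $V^{-1}$, scaled so that $\varphi(p_*)=2$. Let $v$ be column $0$ of $V$, scaled so that $\varphi(v)=1$. Then $u,t=O(\tau)$.

For a pivot $p$, the vector $p-\varphi(p)v$ is a combination of the other columns of $V$, with bounded coefficients that are at least $-O(\xi)$. Each of the forms $\ell_0,\ell_*,\ell_j$ is therefore at least $-O(\xi)$ on this vector, as it is on $v$. Since $\ell_*(p_*)=2$ and $\ell_j(p_j)=1$, we obtain

$$\ell_*(v)\le1+O(\xi),\qquad\ell_j(v)\le\frac1{1+u_j}+O(\xi),\qquad\ell_0(v)\ge-O(\xi).$$

Insert these bounds in (6), and use $\varphi(v)=1$ and (7). The result is $\sum_ju_j-rt\le\Psi(u)+O(\xi)$. We conclude with (5) and $\varphi(x_a)\ge-O(\xi)$.

*(i)* Choose $t$ with $\sum_ju_j-rt=\Psi(u)$. Define $v$ by $\ell_0(v)=0$, $\ell_*(v)=1$ and $\ell_j(v)=1/(1+u_j)$. Then $v=\mathbf e_0+O(\rho)$, and $\varphi(v)=1$ by (6) and (7).

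Let $V$ have the columns $v$, $p_*-2v$ and $p_j-(1+u_j)v$. Then $V=\mathrm{Id}+O(\rho)$, and row $0$ of $V^{-1}$ is $\varphi$. The diagonal of $\Omega V$ vanishes, and all the other entries of $LV$ are at least $\tau-O(\rho)$. So $W=LV$ is non-negative.

It remains to check that every point lies in $\operatorname{cone}V$. The pivots do so by construction. The anchors do so because $V^{-1}B\ge\tau-O(\rho)$. Coordinate $0$ of $V^{-1}x_a$ equals $\Psi(u)-a(u)\ge0$, and the other coordinates are at least $2/3-O(\rho)$. $\square$

### B.3 Proof of Theorem 4

**The instances.** Take integers $q\ge2$ and $1\le k\le r-2$. Put $h=\rho/q$, and put $\xi=r^{-C}h^2$ for a large integer $C$. Let

$$\Gamma=\{0,h,\dots,(q-1)h\}^k\times\{0\}^{r-2-k}.$$

Its convex hull is a box $\prod_j[0,b_j]$, divided into $(q-1)^k$ cells. Let $\hat\Psi(u)=\sum_{j\le k}\hat\psi(u_j)$, where $\hat\psi$ is the piecewise linear interpolant of $\psi$ on the grid. On each cell $Q$, the function $\hat\Psi$ equals an affine function $a_Q$ of $u_1,\dots,u_k$. By convexity, $a_Q\le\hat\Psi$ on the whole box.

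The public functions are

$$a_Q+\frac{g}{4r},\qquad Q\text{ a cell},\quad g\in\{0\}\cup\{-u_j,\ u_j-b_j:\ 1\le j\le r-2\}.$$

For $z\in\Gamma$, let $T_z$ be the tangent function of $\Psi$ at $z$. For $|u|_\infty\le1/10$,

$$\tfrac32|u-z|^2\le\Psi(u)-T_z(u)\le3|u-z|^2.\tag{8}$$

The first player adds $T_z+h^2$ for each $z\notin\Gamma_A$, and a zero slice for each $z\in\Gamma_A$. The second player does the same with $\Gamma_B$.

All these functions obey the bounds required of $\mathcal A$, with room to spare. We may round their coefficients to multiples of $\xi$ in such a way that each function decreases by $O(\xi)$ on the unit cube. This affects neither argument below. The slices then become integer vectors of $C\log(rq)$ bits after a common scaling.

**A common element gives an exact decomposition.** Let $z\in\Gamma_A\cap\Gamma_B$. The public functions are at most $\hat\Psi(z)=\Psi(z)$ at $z$. The same is true of the players' functions, by (8). Property 6(i) gives $\mathrm{OPT}=0$.

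**A dictionary that $\xi$-fits reveals a common element.** Take $u$ from Property 6(ii). Let $\bar u$ be its projection on the box, and put $\Delta=|u-\bar u|_\infty$. Choose a cell $Q\ni\bar u$ and a function $g$ with $g(u)=\Delta$. Then

$$\hat\Psi(\bar u)-O(\rho)\Delta+\frac\Delta{4r}\le\Psi(\bar u)+O(\tau)\Delta+O(\xi).$$

Since $\hat\Psi\ge\Psi$ on the box and $\tau\ll1$, both $\Delta$ and $\hat\Psi(\bar u)-\Psi(\bar u)$ are $O(\xi)$.

Let $z$ be a grid point nearest to $\bar u$. From $\psi''\ge3$ we get $\hat\Psi(\bar u)-\Psi(\bar u)\ge\frac h2|\bar u-z|_1$. Thus $|u-z|=O(\xi/h)$. If $T_z+h^2$ belonged to $\mathcal A$, then (8) would give $h^2\le O(\xi^2/h^2+\xi)$, which is false. So $z\in\Gamma_A\cap\Gamma_B$.

**Part (a).** There are $O(q^k)$ slices, each of norm $O(1)$. Suppose that

$$\eta\le r^{-C_0}q^{-(k+4)}\tag{9}$$

for a large constant $C_0$. Then there are fewer than $1/\eta$ slices, and $\eta\|X\|_F^2\le\xi^2/8$. When the two sets meet, every valid output therefore $\xi$-fits. Property 4 gives $KS\ge cq^k$.

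It remains to choose $q$ and $k$. Put $Z=r^{-C_0}/\eta$.

- If $Z\ge r^{r+2}$, take $k=r-2$ and $q=\lfloor Z^{1/(r+2)}\rfloor\ge r$. Then $q^k\ge Z^\gamma/e$.
- If $r^5\le Z<r^{r+2}$, take $q=r$ and $k=\lfloor\log_rZ\rfloor-4$. Then $q^k\ge Z/r^5$.
- If $Z<r^5$, the bounds of the theorem are trivial for large $C$.

In the first two cases, (9) holds and $q^k\ge r^{-C}\eta^{-\gamma}$.

**Part (b).** Take $\Gamma_A=\emptyset$ and $\Gamma_B=\Gamma$. No dictionary $\xi$-fits, so $F(W)>\xi^2>\eta\|X\|_F^2$ for all $W$. If a subset omits the slice of $T_z+h^2$, then Property 6(i) at $u=z$ gives a dictionary with $\tilde F=0$. This contradicts (2) with $\varepsilon=1/2$. All $q^k$ of these slices must therefore be kept.

**Part (c).** Add one coordinate, and one slice supported on it with norm $\xi'=\xi/\lceil\sqrt\alpha\rceil$. Because of the anchors, the $r$ non-zero singular values of the old matrix are at least $1$. By the Eckart–Young theorem,

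$$\mathrm{OPT}\ge\xi'^2\ge\frac{\xi^2}{4\alpha}\ge\delta\|X\|_F^2 .$$

If the two sets meet, then $\mathrm{OPT}=\xi'^2$, and an $(\alpha,0)$-solution has cost at most $\xi^2$. Its restriction to the old coordinates $\xi$-fits, and we conclude as in (a). $\square$

## C Purely additive error

### C.1 Proof of Theorem 5(a)

Draw the slices independently, with probabilities $|x_i|^2/\|X\|_F^2$. Weighted reservoir sampling does this in one pass. Consider dictionaries whose columns have norm $1$ or $0$. The function $f_i(W)/|x_i|^2$ takes values in $[0,1]$, and it is $2$-Lipschitz in $W$ by (3).

Apply Hoeffding's inequality on an $\eta/24$-net of size $(Cr/\eta)^{dr}$. With the stated sample size and probability at least $2/3$, the sample mean is within $\eta/3$ of $F(W)/\|X\|_F^2$ for all $W$. Any $\eta/3$-minimizer of the sample mean over $\mathcal W$ is then a $(1,\eta)$-solution. $\square$

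### C.2 A rank-two instance with many minimizers

Let $m\ge2$. In Sections C.2 and C.3, $O(\cdot)$ and $\ll$ refer to powers of $m$ instead of $r$. We work in $\mathbb R\times\mathbb R^m\times\mathbb R^m$, and put

$$o=(3m;\mathbf 1,\mathbf 1),\qquad\hat y=(0;y,-y),\qquad W_z=[\,o+\hat z,\ o-\hat z\,]\quad\text{for }z\in\{\pm1\}^m.$$

The vectors $z$ and $-z$ give the same cone. Let $\Gamma=\{\pm1\}^m/\pm$ and $M=|\Gamma|=2^{m-1}$. The public slices are

$$o\pm\hat{\mathbf e}_i,\qquad p_i^+=(3m;2m\mathbf e_i,0),\qquad p_i^-=(3m;0,2m\mathbf e_i)\qquad(1\le i\le m).$$

Let $F_0$ be their cost. The next property says that $F_0$ grows quadratically away from the dictionaries $W_z$.

**Property 7** (Quadratic growth). *Every $W_z$ minimizes $F_0$. If $W\ge0$ has two columns and $F_0(W)-\min F_0=\omega^2$ with $0\le\omega\ll1$, then $W=W_z+O(\omega)$ for some $z$, after its columns are rescaled.*

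*Proof.* Write $p_i^\pm=o+n_i\pm m\hat{\mathbf e}_i$, where $n_i=(0;m\mathbf e_i-\mathbf 1,m\mathbf e_i-\mathbf 1)$. The vectors $n_i$ sum to zero, and they are orthogonal to $o$ and to the space $\mathcal D=\{\hat y:y\in\mathbb R^m\}$. So $\Sigma=\sum xx^\top$, summed over the public slices, has:

- the eigenvalue $\lambda_1=4m|o|^2$ on $o$;
- the eigenvalue $\lambda_2=4m^2+4$ on $\mathcal D$;
- eigenvalues at most $4m^2$ on the orthogonal complement $\mathcal R$ of both.

Let $P$ project on a plane that contains $\operatorname{cone}W$. Then

$$F_0(W)=\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma P)+\sum_x\operatorname{dist}^2(Px,\operatorname{cone}W),$$

$$\lambda_1+\lambda_2-\operatorname{tr}(\Sigma P)\ge4\big(1-|Po|^2/|o|^2\big)+4\operatorname{tr}(PP_{\mathcal R}).$$

For $W=W_z$, the projections of the slices are $o\pm z_i\hat z/m$ and $o\pm z_i\hat z$, and they lie in the cone. Hence $F_0(W_z)=\operatorname{tr}\Sigma-\lambda_1-\lambda_2$ is the minimum.

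For the given $W$, the second display shows that $P$ is within $O(\omega)$ of the projection on $\operatorname{span}(o,\hat v)$, for some $v$ with $|v|^2=m$. That projection maps $p_i^\pm$ to $o\pm v_i\hat v$. By the first display, these vectors are within $O(\omega)$ of $\operatorname{cone}W$, which is non-negative. Therefore $v_i^2\le1+O(\omega)$ for all $i$. Since $|v|^2=m$, we get $v=z+O(\omega)$ for a sign vector $z$.

Normalize the columns of $W$. Each is within $O(\omega)$ of the span of $W_z$, and $o+\hat z=Wh+O(\omega)$ for some $h\ge0$. Some column has a coefficient of at least $1$ in this sum. That column is $O(\omega)$ on the coordinates where $o+\hat z$ vanishes, so it is a multiple of $o+\hat z$ up to $O(\omega)$. The same argument applies to $o-\hat z$, necessarily with the other column. $\square$

### C.3 Encoding a set

The next property writes $M$ bits into the values of the objective, each at the scale $M^{-1/2}$. Using the Fourier basis of the cube for this purpose follows [13]. Here the slices must also be non-negative, and they must not displace the minimizers. Put

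$$\lambda_0=\frac1m\Big(\frac1{2m}+\frac1{|o|^2}\Big)^{-1/2}.$$

**Property 8** (Encoding). *For each $\Gamma_A\subset\Gamma$ there are $O(4^m)$ non-negative slices, of total squared norm $O(1)$, whose cost $F_A$ satisfies*

$$F_A(W_z)=\kappa_A-\lambda_0^2M^{-1/2}\,\mathbf 1_{\Gamma_A}(z)$$

*for a constant $\kappa_A$. Moreover, if $W\ge0$ and $\|W-W_z\|_F\le\omega\ll1$, then*

$$F_A(W)\ge F_A(W_z)-O(\omega^2+\omega M^{-1/2}).$$

*Proof.* **Step 1: the local form of the loss.** Let $W=[w_+,w_-]\ge0$ be near $W_z$, and let $P$ project on its span. Let $u_\pm$ be the outer unit normal of the ray of $w_\pm$ within that plane. For $x\ge0$ we have $x\cdot w_\pm\ge0$. So at most one of the numbers $u_\pm\cdot x$ is positive, and

$$\operatorname{dist}^2(x,\operatorname{cone}W)=|x-Px|^2+(u_+\cdot x)_+^2+(u_-\cdot x)_+^2.\tag{10}$$

The matrix $W_z$ and its pseudo-inverse are $O(1)$. Hence, near $W_z$, the right side of (10) has an $O(|x|^2)$-Lipschitz gradient in $W$. This gradient equals $-2(x-Wh)h^\top$, where $Wh$ is the projection of $x$ on the cone.

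For $|y|_\infty\le1$ and $a\in[1/4,2]$, let $x(a,y)=(x_0;\mathbf 1+y,\mathbf 1-y)$, where $x_0=(a|o|^2/m-2m)/(3m)\ge0$. At $W_z$, the normal $u_\pm$ is proportional to $\pm\hat z/(2m)-o/|o|^2$, and

$$u_\pm\cdot x(a,y)=\lambda_0(\pm y\cdot z-a).$$

At a dictionary within distance $\omega$ of $W_z$, we therefore have

$$u_\pm\cdot x(a,y)=\lambda_\pm\big(b_\pm(y)-a\big),\qquad\lambda_\pm=\lambda_0+O(\omega),\qquad b_\pm(y)=\pm y\cdot z+O(\omega),\tag{11}$$

where $\lambda_\pm$ does not depend on $y$.

**Step 2: signed weights.** For $T\subset\{1,\dots,m-1\}$, put $\chi_T(z)=\prod_{i\in T}z_iz_m$. These are the characters of $\Gamma$. Expand

$$-M^{-1/2}\mathbf 1_{\Gamma_A}=\sum_T\mu_T\chi_T.$$

The Parseval identity and the Cauchy–Schwarz inequality give $\sum_T|\mu_T|\le1$.

Put $y_T=\mathbf e_m+\mathbf 1_T/(2m)$. For a sign vector $z$, we have $y_T\cdot z=z_m(1+l/(2m))$, where $l=\sum_{i\in T}z_iz_m$. The integer $l$ determines $\chi_T(z)$. With $w=1/(8m)$, consider the bump

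$$t\mapsto\frac{(t+2w)_+^2-2(t+w)_+^2+2(t-w)_+^2-(t-2w)_+^2}{2w^2}.$$

It vanishes outside $[-2w,2w]$, and it has value $1$ and slope $0$ at $t=0$. Add translates of it centered at the points $1+l/(2m)$, with the corresponding signs. This gives a function $\phi_T(t)=\sum_a\nu_T(a)(t-a)_+^2$ with the following properties:

- It has $O(1)$ knots $a\in[1/4,2]$, and $\sum_a|\nu_T(a)|=O(1)$.
- The weights $\nu_T$ annihilate the polynomials of degree at most $2$.
- For every sign vector $z$, $\phi_T'(y_T\cdot z)=0$. The value $\phi_T(y_T\cdot z)$ is $\chi_T(z)$ if $z_m=1$, and $0$ otherwise.

For $s\in\{\pm1\}^m$, give the slice $x(a,s\circ y_T)$ the signed weight $2^{-m}\mu_T\chi_T(s)\nu_T(a)$, where $\circ$ is the entrywise product. Let $\Delta(W)$ be the resulting signed cost. The first term of (10) is quadratic in $a$, so it cancels. By (11),

$$\Delta(W)=\sum_\pm\lambda_\pm^2\sum_{T,s}2^{-m}\mu_T\chi_T(s)\,\phi_T\big(b_\pm(s\circ y_T)\big).$$

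At $W_z$, each of the two inner sums equals $\frac12\sum_T\mu_T\chi_T(z)$. Because the slopes vanish, each changes by $O(\omega^2)$ when $W$ moves by $\omega$. Thus

$$\Delta(W)=-\lambda_0^2M^{-1/2}\mathbf 1_{\Gamma_A}(z)+O(\omega^2+\omega M^{-1/2}).\tag{12}$$

**Step 3: non-negative weights.** Add to each signed weight its absolute value, and let $F_1$ be the cost of the added family. This family has total squared norm $O(1)$. It is invariant under exchanging coordinate $i$ of the second block with coordinate $i$ of the third, for each $i$. These exchanges act transitively on the dictionaries $W_z$, so $F_1(W_z)$ does not depend on $z$.

We now correct the gradient of $F_1$. Let $g$ be its gradient with respect to $w_+$ at $W_{\mathbf 1}$. Rescaling $w_+$ preserves the cone, so $g\cdot w_+=0$. Moving $w_+$ towards $w_-$ shrinks the cone, so $g\cdot w_-\ge0$. Put

$$g^\circ=\frac{g\cdot w_-}{2m}\,(0;0,\mathbf 1)\ge0.$$

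Then $g-g^\circ$ is orthogonal to $w_+$ and $w_-$. It can therefore be written $v+\hat y$, where $v=(v_0;v',v')$ is orthogonal to $o$ and $y\cdot\mathbf 1=0$. Add two more invariant families:

- The slice $o+\theta v$ with weight $1/\theta$, where $\theta=1/(1+|v|)$. It is non-negative, and it contributes $-v$ to the gradient.
- For each $i$, the two slices $o\pm\hat{\mathbf e}_i$ with weight $\frac m2(y_i+|y|_\infty)$. A pair of unit weight contributes $-\frac2m(\hat{\mathbf e}_i-\hat{\mathbf 1}/m)$, so together they contribute $-\hat y$.

Let $F_2$ be the cost of the whole invariant family, whose squared norm is still $O(1)$. Its gradient with respect to $w_+$ at $W_{\mathbf 1}$ is $g^\circ$. By symmetry, its full gradient at every $W_z$ is non-negative and supported on the zero entries of $W_z$. For $W\ge0$, it follows that $F_2(W)\ge F_2(W_z)-O(\omega^2)$.

The function $F_A=F_2+\Delta$ is the cost of a family with non-negative weights. Together with (12), this proves the property. $\square$

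### C.4 Proof of Theorem 5(b)

The last property transfers a rank-two instance to every larger rank.

**Property 9** (Padding). *Let $X\ge0$, $\|X\|_F\le R$, $r\ge3$ and $X'=\operatorname{diag}(X,16rR\,\mathrm{Id}_{r-2})$. Given a dictionary with $r$ columns and cost at most $4R^2$ for $X'$, one can extract, without knowing $X$, a dictionary with two columns and no larger cost for $X$.*

*Proof.* Write the best approximation of $X'$ as a sum of $r$ non-negative rank-one terms. For the $j$-th term, let $a_j$ and $d_j$ be the norms of its upper left and lower right blocks, and let $b_j,b_j'$ be the norms of its other two blocks. Then $a_jd_j=b_jb_j'$, and $d_j$ does not depend on $X$.

At least $r-2$ terms have $d_j\ge8R$. Otherwise the lower right block would be within $8rR$ of a matrix of rank less than $r-2$, and the norm of the error would be at least $8rR$.

Let $E'\le4R^2$ be the squared error on the off-diagonal blocks. By non-negativity, $\sum_j(b_j^2+b_j'^2)\le E'$. Deleting $r-2$ terms with $d_j\ge8R$ changes the upper left block by a matrix of norm $s\le E'/(16R)\le R$. The squared error of that block increases by at most $s(4R+s)\le E'$. $\square$

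Consider the rank-two instance with cost $F=F_0+\beta(F_A+F_B)$, where $\beta\ll1$ is a fixed negative power of $m$. Suppose that $z^\star\in\Gamma_A\cap\Gamma_B$ and that

$$F(W)\le\mathrm{OPT}+\tfrac14\beta\lambda_0^2M^{-1/2}.\tag{13}$$

Put $\omega^2=F_0(W)-\min F_0$. Comparing $W$ with $W_{z^\star}$ gives $\omega^2=O(\beta)$. By Property 7, $W=W_z+O(\omega)$ after rescaling, for an element $z\in\Gamma$ that can be read from $W$. By Property 8,

$$F(W)\ge F(W_z)+\omega^2-O(\beta)(\omega^2+\omega M^{-1/2})\ge F(W_z)-O(\beta^2/M).$$

If $z\notin\Gamma_A\cap\Gamma_B$, then $F(W_z)\ge F(W_{z^\star})+\beta\lambda_0^2M^{-1/2}$. Since $\beta\ll1$, this contradicts (13). So $W$ reveals a common element.

For $r\ge3$, pad the instance as in Property 9, with a public bound $R\le m^C$. Padding does not increase $\mathrm{OPT}$. For every $r\ge2$, the resulting matrix has squared norm between $1$ and $(rm)^C$. Suppose that

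$$\eta\le(rm)^{-C_0}M^{-1/2}\tag{14}$$

for a large constant $C_0$. Then there are at most $\eta^{-4}$ slices, and every $(1,2\eta)$-solution yields a dictionary that satisfies (13).

For each $W$, the function $\sqrt{F(W)}$ is $1$-Lipschitz in the data. We may thus round the entries to a public grid, with a total error of at most $\eta/20$ in Frobenius norm. A $(1,\eta)$-solution of the rounded instance is a $(1,2\eta)$-solution of the original one. After scaling, the entries are integers of $C\log(r/\eta)$ bits. Property 4 gives $KS\ge cM$.

Finally, take the largest $m\ge2$ that satisfies (14). If there is none, the theorem is trivial for large $C$. We have $m\le1+2\log_2(1/\eta)$, so the instance has $2m+r-1\le I_1$ rows. By the maximality of $m$,

$$M\ge\eta^{-2}\big(r\log(2/\eta)\big)^{-C}.\qquad\square$$
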